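# Universal Estimability and Data Processing Characterize Directed Information on Finite Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*— The directed information rate can be estimated consistently for every jointly stationary ergodic pair of finite-alphabet processes. We prove a converse. Let $J$ be a real function of such pairs, defined for all finite alphabets. Suppose that it obeys a data processing inequality at the input, where feedback is allowed, and one at the output, which is required only in the absence of feedback. Then $J$ has a universally consistent estimator if and only if it is a continuous nondecreasing function of the directed information rate. No additivity, continuity or functional form is assumed. We also prove a corresponding statement for hypothesis tests, and show by example that data processing alone does not force the conclusion.**

## I. Introduction

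Massey's directed information [1] and Kramer's causal conditioning [2] were developed for channels with feedback, whose capacity they describe [3]. Directed information has since become a common way to quantify causal influence in the predictive sense of Granger [4]. A recent account of both uses is [5].

A measure of influence is useful only if it can be learned from data. Zhao, Permuter, Kim and Weissman [6] showed that a universal probability assignment gives a consistent estimate of the directed information rate of every stationary ergodic finite-alphabet pair. Almost sure convergence and rates for Markov sources followed in [7], and the plug-in estimator was analyzed in [8].

These results do not say whether some other measure of influence could be learned equally well. We show that, among measures that respect data processing, there is no other. We make two requirements.

1. If $\mathbf U$ adds nothing to the prediction of $\mathbf Y$ from its own past and that of $\mathbf X$, then $\mathbf U$ has no more influence on $\mathbf Y$ than $\mathbf X$ has.
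2. In a system without feedback, passing the output through a further causal channel does not increase the influence.

Theorem 1 states that a measure on stationary ergodic finite-alphabet pairs that meets these requirements is universally estimable exactly when it is a continuous nondecreasing function of the directed information rate. The estimator of [6] therefore already estimates all such measures. Theorem 2 treats hypotheses that respect the two requirements. If two of them can be tested consistently against each other, then the directed information rate already orders them.

Two earlier results are closest to ours. Jiao, Courtade, Venkat and Weissman [9] assume that a measure is the reduction in optimal prediction risk under some loss function. For targets with at least three symbols, they show that a data processing axiom forces logarithmic loss, and hence directed information. We assume no representation by a loss. Ornstein and Weiss [10] proved that a universally estimable isomorphism invariant of a single aperiodic ergodic process is a continuous function of its entropy; see also [11]. That theorem does not apply here, because directed information changes even when one process is shifted in time against the other. Data processing inequalities for directed information itself are studied in [12].

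The proof compares an arbitrary pair with noiseless links. We first remove feedback exactly, using a finite-alphabet i.i.d. input. We then prove stationary forms of the reverse Shannon theorem [13] and of the channel coding theorem. Deriving uniqueness from such conversions is familiar in entanglement theory [14], where continuity and a normalization are assumed. Here estimability takes their place, through a diagonal construction of the kind introduced in [10].

Our results concern two processes with finite alphabets. The measure must be defined on all finite alphabets, and the estimator must be consistent for all ergodic pairs. We make no claim about measures estimable only on a subclass, such as Markov pairs.

*Notation:* Bold letters denote processes indexed by $\mathbb Z$. We write $X_s^t=(X_s,\dots,X_t)$, and $X^t$ for the *entire* past $X_{-\infty}^t$. Entropy rate is denoted by $\mathrm H$, conditional independence by $A\perp B\mid C$, and binary entropy by $H_2$. Logarithms are binary. Distances between distributions are in total variation.

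## II. Preliminaries

### A. Directed information

All processes have finite alphabets unless stated otherwise, and "ergodic" includes "stationary". A *pair* is the law of two jointly ergodic processes, an input $\mathbf X$ and an output $\mathbf Y$. Its directed information rate is

$$\mathrm I(\mathbf X\to\mathbf Y)=\mathrm H(\mathbf Y)-\mathrm H(\mathbf Y\|\mathbf X),\qquad \mathrm H(\mathbf Y\|\mathbf X)=H(Y_0|X^0,Y^{-1}). \tag{1}$$

We write $\mathrm I(P)$ for the rate of a pair $P$.

A pair has *no feedback* if $X_0\perp Y^{-1}\mid X^{-1}$. By the chain rule, (1) then equals the mutual information rate

$$\mathrm I(\mathbf X;\mathbf Y)=\mathrm H(\mathbf X)+\mathrm H(\mathbf Y)-\mathrm H(\mathbf X,\mathbf Y).$$

A pair is *open* if $X_0$ is independent of $(X,Y)^{-1}$. An open pair has an i.i.d. input and no feedback, and $X_1^\infty$ is independent of $(X,Y)^0$.

The *noiseless link* $N_\pi$ is the pair in which $\mathbf X=\mathbf Y$ is i.i.d. with pmf $\pi$. Its rate is $H(\pi)$.

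### B. Data processing and universal estimation

**Definition 1** *Let $\preceq$ be the transitive relation on pairs generated by the following two rules. In each rule, the three processes are jointly ergodic.*

*Input rule: $(\mathbf U,\mathbf Y)\preceq(\mathbf X,\mathbf Y)$ if*

$$Y_0\perp U^0\mid (X^0,Y^{-1}). \tag{2}$$

*Output rule: $(\mathbf X,\mathbf V)\preceq(\mathbf X,\mathbf Y)$ if $\mathbf X,\mathbf Y,\mathbf V$ form a cascade without feedback, that is,*

$$\begin{aligned}
&X_0\perp (Y,V)^{-1}\mid X^{-1},\\
&Y_0\perp V^{-1}\mid (X^0,Y^{-1}),\\
&V_0\perp X^0\mid (Y^0,V^{-1}).
\end{aligned} \tag{3}$$

*We write $P\equiv Q$ if $P\preceq Q$ and $Q\preceq P$.*

Condition (2) holds whenever $U^0$ or $Y_0$ is a function of $(X^0,Y^{-1})$. Condition (3) holds whenever $(\mathbf X,\mathbf Y)$ has no feedback and, for each $t$, $V^t$ is a function of $Y^t$ and of a source of randomness independent of $(\mathbf X,\mathbf Y)$.

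**Definition 2** *A real function $J$ of pairs obeys data processing if $P\preceq Q$ implies $J(P)\le J(Q)$. A class of pairs is a lower class if it contains, with each member $Q$, all $P\preceq Q$. Upper classes are defined in the same way with the order reversed.*

**Definition 3** *$J$ is universally estimable if, for all finite alphabets $\mathcal X,\mathcal Y$, there are functions $\widehat J_n$ such that $\widehat J_n(X_1^n,Y_1^n)\to J(P)$ in probability under every pair $P$ on $\mathcal X\times\mathcal Y$.*

The rate $\mathrm I$ is universally estimable by [6]. It also obeys data processing. Under (2),

$$H(Y_0|U^0,Y^{-1})\ge H(Y_0|U^0,X^0,Y^{-1})=H(Y_0|X^0,Y^{-1}).$$

Under (3), we have $\mathrm H(\mathbf X,\mathbf Y,\mathbf V)=\mathrm H(\mathbf X)+\mathrm H(\mathbf Y\|\mathbf X)+\mathrm H(\mathbf V\|\mathbf Y)$. Since $\mathrm H(\mathbf Y,\mathbf V)\le \mathrm H(\mathbf Y)+\mathrm H(\mathbf V\|\mathbf Y)$, it follows that

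$$\mathrm I(\mathbf X\to\mathbf V)=\mathrm I(\mathbf X;\mathbf V)\le \mathrm I(\mathbf X;\mathbf Y,\mathbf V)\le \mathrm I(\mathbf X\to\mathbf Y).$$

### C. Tools

We use the ergodic theorem, the Shannon–McMillan theorem and the upper semicontinuity of entropy rate [15], together with the following facts.

*Ergodic components.* The ergodic component of a stationary process $\mathbf W$ is almost surely a function of $W^{-1}$. The conditional law of $W_0$ given $W^{-1}$ is therefore the same in almost every component. Applying this to $\mathbf W$ and its subprocesses gives three consequences.

- Conditions (2) and (3), openness, and functional relations pass to almost every component.
- An ergodic subprocess keeps its law in almost every component.
- If $\mathbf W'$ is a coordinate of $\mathbf W$, then $H(W'_0|W^{-1})$ is the average of its values over the components.

*Clocks.* A clock of period $n$ is $\Lambda_t=t+\Theta \bmod n$, with $\Theta$ uniform and independent of the given processes. We describe block constructions for $\Theta=0$, writing $\bar Y_k=Y_{(k-1)n+1}^{kn}$. For other values of $\Theta$ the block boundaries are shifted accordingly, so that the result is stationary.

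In any stationary triple $(\mathbf X,\mathbf Y,\boldsymbol\Lambda)$, including an ergodic component,

$$Y_0\perp\Lambda_0\mid (X^0,Y^{-1}). \tag{4}$$

Indeed, the quantities $I(\Lambda_0;Y_t|X^t,Y^{t-1})$, $t\ge1$, are all equal, and their sum is at most $\log n$.

*Strong functional representation* [16]. Let $\Xi$ take values in a Polish space, let $A$ take finitely many values, and put $I=I(\Xi;A)$. There is a variable $C$, jointly distributed with $(\Xi,A)$ and independent of $\Xi$, such that $H(A|C)\le I+\log(I+1)+4$. Quantizing the conditional pmf of $A$ given $C$ makes $C$ finite-valued, with

$$H(A|C)\le I+\log(I+1)+5. \tag{5}$$

*Sinai's theorem, one-sided form* [17], [18]. If $\mathbf Y$ is ergodic and $H(\pi)<\mathrm H(\mathbf Y)$, there is a measurable $f$ such that $S_t=f(Y^t)$ is i.i.d. with pmf $\pi$.

## III. Characterization of $\mathrm I(\mathbf X\to\mathbf Y)$

### A. Opening the feedback loop

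Block coding introduces delay, which the output rule does not permit inside a feedback loop. Our first step is therefore to replace the input by an i.i.d. one. Over a finite horizon this is the role of code functions [3]. In the stationary setting we need a finite alphabet, an exact equivalence and control of the entropy. We obtain these from the interval algorithm [19], keeping unused randomness on a stack as in [20].

**Lemma 1** *Let $(\mathbf E,\mathbf X,\mathbf Y)$ be ergodic, with $E_0$ independent of $(E,X,Y)^{-1}$. Let $\rho$ be a pmf on a finite set with*

$$H(\rho)>H(X_0|E^0,X^{-1},Y^{-1}).$$

*There is an i.i.d. process $\mathbf S$ with pmf $\rho$, jointly ergodic with the given processes, such that for $\mathbf M=(\mathbf E,\mathbf S)$ the pair $(\mathbf M,\mathbf Y)$ is open and*

$$(\mathbf M,\mathbf Y)\equiv((\mathbf E,\mathbf X),\mathbf Y).$$

*In particular, taking $\mathbf E$ constant, every pair is equivalent to an open pair.*

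*Proof:* Put $\omega_t=(E,X,Y)^t$ and $f_t(x)=\mathrm P(X_t=x|E_t,\omega_{t-1})$. Consider a Markov chain with state $(\omega_t,u_t)$, where $u_t\in[0,1)$, that moves as follows.

1. Draw $E_t$ and $S_t$ from their laws, independently of each other and of all earlier variables.
2. Cut $[0,1)$ into intervals of lengths $\rho(s)$. Map $[0,1)$ affinely onto the interval labeled $S_t$, and let $v_t$ be the image of $u_{t-1}$.
3. Cut $[0,1)$ into intervals of lengths $f_t(x)$. Let $X_t$ be the label of the interval containing $v_t$. Map that interval affinely onto $[0,1)$, and let $u_t$ be the image of $v_t$.
4. Draw $Y_t$ from its given conditional law given $(E_t,X_t,\omega_{t-1})$.

Suppose that $u_{t-1}$ is uniform and independent of $\omega_{t-1}$. Then $v_t$ is uniform and independent of $(E_t,\omega_{t-1})$. Hence $X_t$ has conditional pmf $f_t$, and $u_t$ is uniform and independent of $\omega_t$. The product of the given law of $\omega_t$ and the uniform law is therefore invariant. Take the two-sided stationary version of the chain.

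Composing the affine maps gives $u_0=a_n+b_nu_{-n}$, where $a_n$ and $b_n$ are functions of $(M,X,Y)^0$ and

$$b_n=\prod_{t=-n+1}^{0}\frac{\rho(S_t)}{f_t(X_t)}.$$

The ergodic theorem, applied separately to $\mathbf S$ and to $(\mathbf E,\mathbf X,\mathbf Y)$, gives

$$\frac1n\log b_n\to H(X_0|E^0,X^{-1},Y^{-1})-H(\rho)<0\quad\text{a.s.}$$

Thus $u_0=\lim a_n$ is a function of $(M,X,Y)^0$. It follows that $X_t$ is a function of $(M^t,X^{t-1},Y^{t-1})$.

Pass to an ergodic component of $(\mathbf M,\mathbf X,\mathbf Y)$. Step 1 shows that $(\mathbf M,\mathbf Y)$ is open. Step 4 and the input rule give $(\mathbf M,\mathbf Y)\preceq((\mathbf E,\mathbf X),\mathbf Y)$. For the reverse direction,

$$\begin{aligned}
H(M_0)+H(Y_0|M^0,Y^{-1})&\overset{(a)}=\mathrm H(\mathbf M,\mathbf Y)\le \mathrm H(\mathbf M,\mathbf X,\mathbf Y)\\
&\overset{(b)}=H(M_0)+H(Y_0|M^0,X^0,Y^{-1}),
\end{aligned}$$

where

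- (a) and (b) use the chain rule and the independence of $M_0$ from the past,
- (b) also uses that $X_0$ is a function of $(M^0,X^{-1},Y^{-1})$.

Hence $Y_0\perp X^0\mid(M^0,Y^{-1})$, and the input rule applies again. ∎

### B. Comparison with noiseless links

Every pair, whatever its memory and feedback, can be obtained exactly from a noiseless link of any larger rate.

**Lemma 2** *If $H(\rho)>\mathrm I(P)$, then $P\preceq N_\rho$.*

*Proof:* By Lemma 1 we may take $P=(\mathbf M,\mathbf Y)$ to be open. Use a clock of period $n\ge2$, and put $\Xi_k=(M^{kn},Y^{(k-1)n})$. By openness,

$$I(\Xi_k;\bar Y_k)=H(Y_1^n)-n\mathrm H(\mathbf Y\|\mathbf M)=n\mathrm I(P)+o(n).$$

Apply (5) to $(\Xi_k,\bar Y_k)$. Given $(\mathbf M,\mathbf Y)$, draw the resulting finite-valued variables $C_k$ independently over $k$, each from its conditional law given $(\Xi_k,\bar Y_k)$. For $n$ large,

$$\frac1nH(\bar Y_k|C_k)<H(\rho). \tag{6}$$

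The variables $C_j$, $j<k$, are generated from parts of $\Xi_k$ using separate randomness. Since $C_k$ is independent of $\Xi_k$, it is independent of $(\Xi_k,(C_j)_{j<k})$.

Define two processes.

- $B_t=\bar Y_k$ when $t=kn+1$, and $B_t$ is blank otherwise.
- $W_t$ consists of $\Lambda_t$, of $B_t$, and of $C_k$ when $t=kn$.

Thus $\mathbf W$ displays $C_k$ just before $\bar Y_k$. By (6), $H(B_0|B^{-1},W^{-1})<H(\rho)$. Pass to an ergodic component in which this still holds.

With $Y'_t=Y_{t-n}$, we have

$$(\mathbf M,\mathbf Y)\overset{(a)}\preceq(\mathbf M,\mathbf Y')\overset{(b)}\preceq(\mathbf M,\mathbf W)\overset{(c)}\preceq(\mathbf B,\mathbf W)\overset{(d)}\equiv(\mathbf S,\mathbf W)\overset{(e)}\preceq N_\rho,$$

where

- (a) is the input rule. Delaying the output gives the same pair as advancing the input, and the past of the advanced input contains $M^0$.
- (b) is the output rule. Here $Y'_t$ is a function of $W^t$. The pair $(\mathbf M,\mathbf W)$ is open because $W^{t-1}$ is generated from $(M,Y)^{t-1}$ and independent randomness.
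- (c) is the input rule. The clock is known from $W^{t-1}$. Apart from the clock, $W_t$ contains only $B_t$ and, when $t=kn$, the variable $C_k$, which is independent of $(M^t,B^t,W^{t-1})$.
- (d) is Lemma 1 with $\mathbf E$ constant, so that $(\mathbf S,\mathbf W)$ is open and $\mathbf S$ has pmf $\rho$.
- (e) is the output rule for the cascade $\mathbf S,\mathbf S,\mathbf W$. ∎

In the other direction we allow a small error, which Section IV-B shows to be unavoidable. Ordinary channel coding is not available, since it would change the law of the input. Also, correlated sources do not in general yield common bits without communication [21]. Instead, we let the output publish a random codebook and let the input decode it, as in key agreement by public discussion [22]. The input rule allows this feedback.

**Lemma 3** *Let $\pi$ be a pmf on a finite set $\mathcal A$, and suppose that $H(\pi)<\mathrm I(P)$ or that $\pi$ is a point mass. For every $\delta>0$ there is an open pair $(\mathbf E,\mathbf T)\preceq P$ on $\mathcal A\times\mathcal A$ such that $\mathbf E$ has pmf $\pi$ and $\mathrm P(E_0\ne T_0)\le\delta$.*

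*Proof:* Again take $P=(\mathbf M,\mathbf Y)$ to be open. If $\pi$ is a point mass, make the output constant and then make the input constant.

Otherwise fix $H(\pi)<r_1<r_2<\mathrm I(P)=\mathrm I(\mathbf M;\mathbf Y)$, and use a clock of period $n$. Below, $o(1)$ refers to $n\to\infty$.

*Step 1: A codebook at the output.* Let $\mathbf T$ be i.i.d. with pmf $\pi$, independent of $(\mathbf M,\mathbf Y)$. Let $Q$ be the law of $Y_1^n$. For each $k$, form a random table $\sigma_k:\mathcal A^n\to\mathcal Y^n$ by setting

$$\sigma_k(\bar T_{k+1})=\bar Y_k$$

and drawing all other entries independently from $Q$.

Put $V_t=(T_t,V'_t)$, where $V'_t$ consists of $\Lambda_t$ and, when $t=kn$, of $\sigma_k$. Then $V^t$ is generated from $Y^t$ and independent randomness, so $\mathbf M,\mathbf Y,\mathbf V$ satisfy (3).

The tables reveal little about $\mathbf T$. Indeed,

$$\begin{aligned}
I(\bar T_{k+1};V^{kn})&\overset{(a)}\le I(\bar T_{k+1};\sigma_k\,|\,Y^{(k-1)n})\\
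&\overset{(b)}\le \mathsf E\, D\big(P_{\bar Y_k|Y^{(k-1)n}}\,\big\|\,Q\big)\\
&=H(Y_1^n)-n\mathrm H(\mathbf Y)=o(n),
\end{aligned}$$

where

- (a) holds because $\bar T_{k+1}$ is independent of $Y^{(k-1)n}$, and the part of $V^{kn}$ other than $\sigma_k$ is independent of $(\bar T_{k+1},\sigma_k)$ given $Y^{(k-1)n}$,
- (b) follows by comparing the conditional law of $\sigma_k$ with that of a table whose entries are all i.i.d. from $Q$.

No table appears strictly between times $kn$ and $(k+1)n$. The chain rule therefore gives

$$H(T_0|V^{-1})=\frac1nH(\bar T_{k+1}|V^{kn})=H(\pi)-o(1). \tag{7}$$

*Step 2: Decoding at the input.* Choose $\mathcal T\subset\mathcal A^n$ with $|\mathcal T|\le2^{nr_1}$ and $\pi^n(\mathcal T)\to1$. Let $\imath$ be the information density of $(M_1^n,Y_1^n)$. Let $\bar U_{k+1}$ be the first $a\in\mathcal T$ with $\imath(\bar M_k;\sigma_k(a))\ge nr_2$, or a fixed word if there is none.

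An entry $\sigma_k(a)$ with $a\neq\bar T_{k+1}$ is independent of $\bar M_k$, so it passes this test with probability at most $2^{-nr_2}$. The true entry passes with probability tending to one, by the Shannon–McMillan theorem for $\mathbf M$, $\mathbf Y$ and $(\mathbf M,\mathbf Y)$. Hence

$$\mathrm P(U_0\ne T_0)=o(1). \tag{8}$$

The quantities $\mathrm P(U_0\ne T_0)$ and $H(\pi)-H(T_0|V^{-1})$ are nonnegative in almost every ergodic component. Choose a component in which their sum is at most its average, so that (7) and (8) persist. Since $U^t$ is a function of $(M^t,V^{t-1})$,

$$(\mathbf U,\mathbf V)\preceq(\mathbf M,\mathbf V)\preceq P.$$

*Step 3: Removing the codebook.* The pair $(\mathbf U,\mathbf V)$ has feedback, so the output rule cannot yet discard $\mathbf V'$. We first show that $\mathbf U$ is almost independent of the past. By the chain rule,

$$\begin{aligned}
H(T_0|V^{-1})+H(V'_0|T_0,V^{-1})&=\mathrm H(\mathbf V)\le\mathrm H(\mathbf U,\mathbf V)\\
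&\le H(U_0|U^{-1},V^{-1})+H(T_0|U_0)+H(V'_0|T_0,V^{-1}).
\end{aligned}$$

By (7), (8) and Fano's inequality, $H(U_0|U^{-1},V^{-1})\ge H(\pi)-o(1)$. The law of $U_0$ tends to $\pi$, so $I(U_0;U^{-1},V^{-1})=o(1)$.

Let $p_t$ be the conditional pmf of $U_t$ given $(U,V)^{t-1}$. By Pinsker's inequality, the expected distance between $p_t$ and $\pi$ is $o(1)$.

We now couple sequentially, as in [23]. Let $\gamma_t(e,u)$ be a maximal coupling of $\pi$ and $p_t$, chosen as a measurable function of $p_t$. Given $(\mathbf U,\mathbf V)$, draw the $E_t$ independently from $\gamma_t(\cdot|U_t)$. The resulting triple is ergodic, being a stationary coding of $(\mathbf U,\mathbf V)$ and an independent i.i.d. sequence.

Given $(E,U,V)^{t-1}$, the variables $(E_t,U_t)$ have law $\gamma_t$. Thus $E_t$ has pmf $\pi$ and is independent of that past, and $\mathrm P(E_0\ne U_0)=o(1)$. Moreover, $V_0\perp E^0\mid(U^0,V^{-1})$.

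Apply Lemma 1 to $(\mathbf E,\mathbf U,\mathbf V)$, with any $\rho$ of large enough entropy. This gives an open pair $((\mathbf E,\mathbf S),\mathbf V)$, and

$$(\mathbf E,\mathbf T)\preceq((\mathbf E,\mathbf S),\mathbf T)\preceq((\mathbf E,\mathbf S),\mathbf V)\equiv((\mathbf E,\mathbf U),\mathbf V)\preceq(\mathbf U,\mathbf V)\preceq P.$$

The first three inequalities are, in order, the input rule, the output rule and the input rule. The pair $(\mathbf E,\mathbf T)$ is open, and $\mathrm P(E_0\ne T_0)=o(1)$. ∎

**Lemma 4** *Let $(\mathbf X,\mathbf Y)$ be a pair on $\mathbb Z_q\times\mathbb Z_q$ with $\mathrm H(\mathbf Y-\mathbf X)=0$. If $H(\rho)<\mathrm H(\mathbf X)$, then $N_\rho\preceq(\mathbf X,\mathbf Y)$.*

*Proof:* The difference $Y_0-X_0$ is a function of the earlier differences, so $Y_0$ is a function of $(X^0,Y^{-1})$. Also $\mathrm H(\mathbf Y)=\mathrm H(\mathbf X)$. Sinai's theorem gives an i.i.d. process $S_t=f(Y^t)$ with pmf $\rho$. The input, output and input rules give, in turn,

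$$(\mathbf S,\mathbf S)\preceq(\mathbf Y,\mathbf S)\preceq(\mathbf Y,\mathbf Y)\preceq(\mathbf X,\mathbf Y).$$ ∎

### C. A pair on which a statistic oscillates

The next lemma uses estimability to close the gap left by the error in Lemma 3. We alternate between nearly noiseless and exactly noiseless pairs. Each stage imitates the preceding one, with the errors of that stage frozen into a periodic pattern.

**Lemma 5** *Let $r\ge0$, and let $\mathcal A=\mathbb Z_q$ with $\log q\ge r+1$. Assume the following.*

- *$\mathcal H_0$ is a lower class containing pairs $P_j$ with $\mathrm I(P_j)\to r$.*
- *$\mathcal H_1$ is an upper class containing $N_\rho$ whenever $H(\rho)>r$.*
- *The functions $\psi_n:(\mathcal A\times\mathcal A)^n\to[0,1]$ satisfy $\mathsf E_P\psi_n\to i$ for every $P\in\mathcal H_i$ on $\mathcal A\times\mathcal A$, for $i=0,1$.*

*Then there is a pair $R$ on $\mathcal A\times\mathcal A$ with $\mathrm H(\mathbf Y-\mathbf X)=0$, $\mathrm H(\mathbf X)\ge r$, and*

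$$\liminf_{n\to\infty}\mathsf E_R\psi_n=0,\qquad\limsup_{n\to\infty}\mathsf E_R\psi_n=1.$$

*Proof:* Put $\eta_k=2^{-k-3}$. We construct pairs $R_k$ that lie in $\mathcal H_1$ for even $k$ and in $\mathcal H_0$ for odd $k$, and that satisfy

$$\mathrm H(\mathbf X)>r-\eta_k,\qquad \mathrm H(\mathbf Y-\mathbf X)<\eta_k. \tag{9}$$

Let $R_0$ be the noiseless link with the uniform pmf on $\mathcal A$.

Given $R_k$, write $\eta=\eta_k$. Choose $\ell=\ell_k$, larger than $k$ and than all earlier lengths, such that under $R_k$:

(i) $\mathsf E\psi_\ell$ is within $\eta$ of $\lim_n\mathsf E\psi_n$.

(ii) $H((Y-X)_1^\ell)<\eta\ell$.

(iii) With probability at least $1-\eta$, every word of length at most $k$ has a frequency in $(X,Y)_1^\ell$ within $\eta$ of its probability.

We will make the $\ell$-block laws of $R_{k+1}$ and $R_k$ differ by at most $5\eta$.

*Step 1: A codebook that imitates $R_k$.* Let $N$ be large, and put $L=N-\lceil4\eta N\rceil$. Call $(x,z)\in\mathcal A^L\times\mathcal A^L$ *good* if the empirical $\ell$-block law of $(x,x+z)$ is within $\eta/2$ of the $\ell$-block law of $R_k$.

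By (9), the ergodic theorem and the Shannon–McMillan theorem, the following hold together with probability at least $1/2$:

- $(X_1^L,(Y-X)_1^L)$ is good.
- The observed word $X_1^L$ has probability at most $2^{-L(r-\eta)-1}$.
- $(Y-X)_1^L$ lies in a fixed set of at most $2^{L\eta}$ words.

There are therefore at least $2^{L(r-\eta)}$ good pairs whose second word lies in that set. So for some $z$, at least $2^{L(r-2\eta)}$ words $x$ make $(x,z)$ good.

Extend $z$ to length $N$ by zeros, and extend these words $x$ in all possible ways. This gives $\mathcal C\subset\mathcal A^N$ with

$$\log|\mathcal C|\ge N(r-2\eta)+(N-L)(\log q-r+2\eta)\ge N(r+2\eta).$$

*Step 2: The next pair.* Before fixing $N$, choose a pmf $\pi$ on $\mathcal A$ with

$$r-\eta_{k+1}<H(\pi)\le r+\eta,$$

subject to the following.

- If $k+1$ is even, require $H(\pi)>r$.
- If $k+1$ is odd, first choose $P_j$ with $|\mathrm I(P_j)-r|<\eta_{k+1}$. Take $H(\pi)$ slightly below $\mathrm I(P_j)$, or take a point mass if $\mathrm I(P_j)=0$.

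Some set of at most $2^{N(r+2\eta)}$ words has $\pi^N$-probability tending to one as $N\to\infty$. Let $F$ be a permutation of $\mathcal A^N$ that maps this set into $\mathcal C$.

Having fixed a large $N$, choose a small $\delta>0$. In the odd case, let $(\mathbf E,\mathbf T)\preceq P_j$ be given by Lemma 3. In the even case, let $\mathbf T=\mathbf E$ be i.i.d. with pmf $\pi$. Using a clock of period $N$, define

$$\bar X'_{i+1}=F(\bar E_i),\qquad \bar Y'_{i+1}=F(\bar T_i)+z.$$

Let $R_{k+1}$ be the law of $(\mathbf X',\mathbf Y')$ in an ergodic component of $(\mathbf E,\mathbf T,\boldsymbol\Lambda)$. The processes $(\mathbf E,\mathbf T)$ and $(\mathbf E,\boldsymbol\Lambda)$ are both ergodic, so both keep their laws. In particular, $\bar E_i$ has law $\pi^N$, and $\mathrm P(\bar E_i\ne\bar T_i)\le N\delta$. We check three properties.

*Closeness.* Except with probability $N\delta+o(1)$, a block of $(\mathbf X',\mathbf Y')$ equals $(x,x+z)$ with $x\in\mathcal C$. Among the $\ell$-windows starting in a block, a fraction at most $4\eta+(\ell+1)/N$ do not lie within its first $L$ positions. The $\ell$-block laws of $R_{k+1}$ and $R_k$ therefore differ by at most $\eta/2+4\eta+N\delta+o(1)$. This is at most $5\eta$ if $N$ is large and $\delta$ is then small.

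*Entropies.* Since $F$ is a bijection and the clock has zero entropy rate, $\mathrm H(\mathbf X')=H(\pi)$. At any given time, $\mathbf Y'-\mathbf X'$ differs from the periodic repetition of $z$ with probability at most $N\delta$. For small $\delta$, its entropy rate is thus at most $H_2(N\delta)+N\delta\log q<\eta_{k+1}$. This gives (9) at stage $k+1$.

*Membership.* In the even case, $\mathbf Y'-\mathbf X'$ is periodic and $\mathrm H(\mathbf X')>r$. Lemma 4 gives $R_{k+1}\in\mathcal H_1$. In the odd case,

$$(\mathbf X',\mathbf Y')\preceq(\mathbf E,\mathbf Y')\preceq(\mathbf E,\mathbf T)\preceq P_j.$$

The first step is the input rule: the past of $\mathbf X'$ is a function of the past of $\mathbf E$ and the clock, and (4) applies. The second step is the output rule. Hence $R_{k+1}\in\mathcal H_0$.

*Step 3: The limit.* Since $\sum_{j\ge k}5\eta_j=10\eta_k$, the laws $R_k$ converge weakly to a stationary law $R$. For every $k$, the $\ell_k$-block laws of $R$ and $R_k$ differ by at most $10\eta_k$.

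By (iii), the frequency of each word converges under $R$ to a constant, in probability, along the lengths $\ell_k$. The limits in the ergodic theorem are therefore constant, and $R$ is ergodic.

By (i), $\mathsf E_R\psi_{\ell_k}$ tends to $1$ along even $k$ and to $0$ along odd $k$. Upper semicontinuity and (9) give $\mathrm H(\mathbf X)\ge r$ under $R$. Finally, (ii) and Fano's inequality give, under $R$,

$$\mathrm H(\mathbf Y-\mathbf X)\le\eta_k+10\eta_k\log q+1/\ell_k\to0.$$ ∎

### D. Main results

**Theorem 1** *Let $J$ be a real function on all jointly stationary ergodic finite-alphabet pairs. Then $J$ obeys data processing and is universally estimable if and only if*

$$J(\mathbf X,\mathbf Y)=\varphi\big(\mathrm I(\mathbf X\to\mathbf Y)\big)$$

*for a continuous nondecreasing function $\varphi:[0,\infty)\to\mathbb R$.*

*Proof:* Every such function obeys data processing, by Section II-B. It is estimated by applying $\varphi$ to the positive part of the estimate in [6].

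Conversely, let $J$ obey data processing and be universally estimable. Define

$$\varphi(r)=\inf\{J(N_\rho):H(\rho)>r\}.$$

This is finite, since Lemma 3 shows that $J$ is bounded below by its value on a constant pair. By its definition, $\varphi$ is nondecreasing and right-continuous. Lemma 2 gives

$$J(P)\le\varphi(\mathrm I(P))\quad\text{for every pair }P. \tag{10}$$

We claim that

$$\mathrm I(P_j)\to r\quad\Longrightarrow\quad\liminf_{j\to\infty}J(P_j)\ge\varphi(r). \tag{11}$$

Otherwise, after passing to a subsequence, $J(P_j)\le a<b=\varphi(r)$ for some $a$. Put

$$\mathcal H_0=\{P:J(P)\le a\},\qquad\mathcal H_1=\{P:J(P)\ge b\}.$$

Take $\mathcal A$ as in Lemma 5, and let $\widehat J_n$ be a universally consistent estimator on $\mathcal A\times\mathcal A$. Let $\psi_n$ be $(\widehat J_n-a)/(b-a)$, truncated to $[0,1]$.

All assumptions of Lemma 5 hold, so $\mathsf E_R\psi_n$ fails to converge for some pair $R$. But $\widehat J_n\to J(R)$ in probability under $R$, so $\mathsf E_R\psi_n$ does converge. This contradiction proves (11).

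Applying (11) to a constant sequence and using (10) gives $J=\varphi\circ\mathrm I$. Applying it to noiseless links whose rates increase to $r$ shows that $\varphi$ is left-continuous. ∎

**Corollary 1** *Let $J$ obey data processing and be universally estimable. If $J(N_\pi)=H(\pi)$ for all $\pi$, then $J=\mathrm I$. If $J(N_{\pi\times\rho})=J(N_\pi)+J(N_\rho)$ for all $\pi,\rho$, then $J=c\,\mathrm I$ for some $c\ge0$.*

*Proof:* In the first case $\varphi(r)=r$. In the second case $\varphi$ is continuous, nondecreasing and additive. ∎

One might hope to learn another notion of influence at least coarsely, by testing between two extremes and tolerating any behavior in between. The next theorem shows that such a test cannot reverse the order given by directed information.

Say that $\mathcal H_0$ and $\mathcal H_1$ are *testable* if, for all finite alphabets, there are $[0,1]$-valued statistics $\psi_n$ with $\mathsf E_P\psi_n\to i$ for every $P\in\mathcal H_i$ on those alphabets. Nothing is required of other pairs.

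**Theorem 2** *Let $\mathcal H_0$ be a nonempty lower class and $\mathcal H_1$ a nonempty upper class of jointly stationary ergodic finite-alphabet pairs. If they are testable, then*

$$\sup_{P\in\mathcal H_0}\mathrm I(P)\le\inf_{Q\in\mathcal H_1}\mathrm I(Q). \tag{12}$$

*If the inequality is strict, they are testable by thresholding a universal estimate of $\mathrm I$.*

*Proof:* The last statement is immediate. For the first, suppose that $P\in\mathcal H_0$, $Q\in\mathcal H_1$ and $r=\mathrm I(P)>\mathrm I(Q)$. By Lemma 2, $\mathcal H_1$ contains every $N_\rho$ with $H(\rho)>\mathrm I(Q)$.

Lemma 5, with $P_j=P$, gives a pair $R$ with $\liminf_n\mathsf E_R\psi_n=0$, $\mathrm H(\mathbf Y-\mathbf X)=0$ and $\mathrm H(\mathbf X)\ge r$. Choose $\rho$ with $\mathrm I(Q)<H(\rho)<r$. Lemma 4 gives $N_\rho\preceq R$. Hence $R\in\mathcal H_1$ and $\mathsf E_R\psi_n\to1$, a contradiction. ∎

**Corollary 2** *Let $J$ obey data processing, and suppose that $\mathrm I(P)>\mathrm I(Q)$ but $J(P)<J(Q)$. Let $\epsilon<(J(Q)-J(P))/2$. There are finite alphabets on which no estimator is within $\epsilon$ of $J$, with probability tending to one, under every pair.*

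*Proof:* Otherwise, thresholding at the midpoint would test the lower class $\{J\le J(P)\}$ against the upper class $\{J\ge J(Q)\}$. This contradicts (12). ∎

## IV. Examples

The first two subsections show that none of the three assumptions in Theorem 1 can be dropped.

### A. Dropping one of the two rules

The mutual information rate is universally estimable and respects the output rule. It violates the input rule in Massey's example, which is also used in [6, Section IV-C].

Let $\mathbf Y$ be the output of a binary symmetric channel with crossover probability $\epsilon\in(0,1)$, and let $X_t=Y_{t-1}$. Then $X^0$ is a function of $Y^{-1}$, so the pair is equivalent to one with a constant input. Its directed information rate is zero, whereas its mutual information rate is $H_2(\epsilon)$.

The output entropy rate $\mathrm H(\mathbf Y)$ is universally estimable and respects the input rule. It violates the output rule, since a further channel can add noise.

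### B. Dropping estimability

Let $\mathcal D$ be the class of pairs in which the input never rules out an output symbol. That is, the pmfs

$$\mathrm P(Y_0=\cdot\,|X^0,Y^{-1})\quad\text{and}\quad\mathrm P(Y_0=\cdot\,|Y^{-1})$$

have the same support almost surely. The first support is always contained in the second.

**Lemma 6** *$\mathcal D$ is a lower class.*

*Proof:* Let $(\mathbf X,\mathbf Y)\in\mathcal D$. Under (2), the pmf $\mathrm P(Y_0=\cdot\,|U^0,Y^{-1})$ is a conditional average of the pmfs $\mathrm P(Y_0=\cdot\,|X^0,Y^{-1})$. Their common support is determined by $Y^{-1}$, so $(\mathbf U,\mathbf Y)\in\mathcal D$.

Under (3), the law of $(X,Y,V)_1^k$ given $(X,Y,V)^0$ is

$$\prod_{t=1}^k \mathrm P(x_t|x^{t-1})\,\mathrm P(y_t|x^t,y^{t-1})\,\mathrm P(v_t|y^t,v^{t-1}).$$

Replace each middle factor by $\mathrm P(y_t|y^{t-1})$. By induction on $t$, the new law of $(X,Y,V)^k$ has the same null sets as the old one. Under the new law, $X_1^k\perp V^k\mid X^0$.

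Supports of conditional pmfs do not change under an equivalent change of measure. Hence the support $K_k$ of $\mathrm P(V_k=\cdot\,|X^k,V^{k-1})$ is a function of $(X^0,V^{k-1})$. By stationarity, $\mathrm P(V_0=\cdot\,|X^{-k},V^{-1})$ is supported on $K_0$ for every $k$.

The entropies $H(V_0|X^{-k},V^{-1})$ increase with $k$ and are at most $\mathrm H(\mathbf V)$. Their sum over $1\le k\le n$ is

$$H(V_1^n|X^0,V^0)\ge n\mathrm H(\mathbf X,\mathbf V)-H(X_1^n|V_1^n)=n\mathrm H(\mathbf V)-o(n),$$

so they converge to $\mathrm H(\mathbf V)$. By Pinsker's inequality, the corresponding pmfs converge in $L_1$ to $\mathrm P(V_0=\cdot\,|V^{-1})$. This pmf is therefore supported on $K_0$, and $(\mathbf X,\mathbf V)\in\mathcal D$. ∎

It follows that

$$J_0(P)=\mathrm I(P)\,\mathbf 1\{P\notin\mathcal D\}$$

obeys data processing. It equals $H(\pi)$ on every noiseless link $N_\pi$. Yet it vanishes on every binary symmetric channel with i.i.d. uniform input and crossover probability in $(0,1)$.

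Thus data processing, even with the normalization in Corollary 1, does not force a function of directed information. The same example shows that Lemma 3 fails for $\delta=0$. By Theorem 2, $\mathcal D$ and its complement are not testable.

### C. Detecting influence and feedback

For each $r\ge0$, the indicator of $\{\mathrm I>r\}$ obeys data processing and is a discontinuous function of $\mathrm I$. By Theorem 1, the hypotheses $\mathrm I\le r$ and $\mathrm I>r$ are not testable. So strictness in the last statement of Theorem 2 cannot simply be omitted.

For $r=0$ this is the problem of detecting Granger causality. Exchanging the two processes and shifting one of them by a unit turns it into the problem of detecting feedback. Related impossibility results for ergodic processes are collected in [24].

The amount of feedback can therefore be estimated universally, as proposed in [6], although its presence cannot be decided universally.
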